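\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathcal{I}}

\title[The basis in New Q-Newton's method Backtracking G2]{The role of the basis in New Q-Newton's method Backtracking G2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong's algorithm New Q-Newton's method Backtracking G2 fixes an orthonormal basis $e_1,\ldots,e_m$ of $\R^m$ and performs Armijo's line search along $-w(x)$, where
$$w(x)=\sum_{i=1}^m\frac{\langle\nabla f(x),e_i\rangle}{\|A(x)e_i\|}e_i,\qquad A(x)=\nabla^2f(x)+\delta\|\nabla f(x)\|^{\tau}Id.$$
For real analytic $f$, bounded runs are known to converge when $\tau$ is small in terms of the \L ojasiewicz exponents of $f$. We ask whether, for the other values of $\tau$, convergence depends on the basis. It does.

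In a bad basis, the algorithm can reproduce the bounded dynamics of any polynomial vector field while minimising a sum of squares of polynomials. For every $0<\tau\leq1$, the set of cluster points can be a circle, a torus or the Lorenz attractor.

On the other hand, for every real analytic $f$ and almost every basis, a run converges as soon as it has a cluster point at which the Hessian is not the zero matrix. The basis is chosen once, and works for all $\tau>0$ and all initial points. No assumption is made on \L ojasiewicz exponents or condition numbers. We apply this to systems of polynomial equations.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^m\rightarrow\R$ be a real analytic function. An inexpensive substitute for Newton's method is to divide each partial derivative of $f$ by the norm of the corresponding row of the Hessian $\nabla^2f$. This is the equilibration preconditioner of Dauphin, de Vries and Bengio \cite{dauphin}, who add a constant damping term to the denominators.

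A version in which the damping vanishes at critical points arises in Truong's framework New Q-Newton's method Backtracking G \cite{truongG}, see also \cite{truongBNQN}. The framework uses an orthonormal basis at each step, and eigenvectors of the Hessian give New Q-Newton's method Backtracking. The version called {\bf G2} keeps one {\bf fixed} basis throughout. We recall it in Algorithm \ref{alg}, where $minsp(A)=\min_{\|e\|=1}\|Ae\|$ for a symmetric matrix $A$. The index $j$ exists because each of the $m$ eigenvalues of the Hessian rules out at most one of $\delta_0,\ldots,\delta_m$. In \cite{truongG}, G2 is defined for $0<\tau\leq1$. We allow every $\tau>0$.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
Given: an orthonormal basis $e_1,\ldots,e_m$, distinct $\delta_0,\ldots,\delta_m\in\R$, $\tau>0$, $0<\gamma_0<1$ and $x_0\in\R^m$\;
$\kappa:=\frac12\min_{i\neq j}|\delta_i-\delta_j|$\;
\For{$k=0,1,2,\ldots$}{
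\eIf{$\nabla f(x_k)=0$}{$x_{k+1}:=x_k$}{
$A_k:=\nabla^2f(x_k)+\delta_j\|\nabla f(x_k)\|^{\tau}Id$, with the first $j$ for which $minsp(A_k)\geq\kappa\|\nabla f(x_k)\|^{\tau}$\\
$w_k:=\sum_{i=1}^m\frac{\langle\nabla f(x_k),e_i\rangle}{\|A_ke_i\|}e_i$ and $\widehat{w_k}:=w_k/\max\{1,\|w_k\|\}$\\
$\gamma:=$ the first of $\gamma_0,\gamma_0/3,\gamma_0/9,\ldots$ for which $f(x_k-\gamma\widehat{w_k})-f(x_k)\leq-\gamma\langle\widehat{w_k},\nabla f(x_k)\rangle/3$\\
$x_{k+1}:=x_k-\gamma\widehat{w_k}$}}
\caption{New Q-Newton's method Backtracking G2}\label{alg}
\end{algorithm}
\medskip

For $0<\tau\leq 1$, \cite[Theorem 1.3]{truongG} gives convergence of a bounded sequence $\{x_k\}$ in three cases:
\begin{itemize}
\item $f$ has at most countably many critical points;
\item $\mu(1+\tau)<1$ for the \L ojasiewicz exponent $\mu$ of every critical point;
\item the relevant denominators $\|A_ke_i\|$ remain comparable to one another.
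\end{itemize}
For a polynomial of degree $d$, the second case is guaranteed there when $\tau<1/(d(3d-3)^{m-1}-1)$. The first two criteria do not involve the basis, and the third is a hypothesis on the sequence itself. This leaves a natural question.

{\bf Question.} Does the choice of the fixed basis affect whether G2 converges? If so, what can happen in a bad basis, and are bad bases rare?

The general convergence theory does not answer this. It relies on an angle condition between the step and the gradient \cite{absil}, on control of the conditioning of a variable metric \cite{frankel}, or on a safeguard which falls back to the gradient \cite{phat}. In G2 the conditioning can be unbounded in {\bf every} basis. For example, if $m\geq 2$ and $f(x)=(\|x\|^2-1)^2$, then $\nabla^2f(x)=8xx^T$ on the sphere of minima, and each $e_i$ is in the kernel along an equator.

Our first result describes bad bases. For a vector field $V$ on $\R^n$, let $\omega(v)$ be the set of cluster points, as $t\rightarrow+\infty$, of the trajectory starting at $v$.

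\begin{theorem}\label{Theorem1}
Let $V$ be a polynomial vector field on $\R^n$, and let $U\neq\emptyset$ be an open set whose forward trajectories all stay in one compact set. Let $0<\tau\leq1$. There is a polynomial $f$ on $\R^n\times\R^{2n+3}$, of degree at most $C(V,U)/\tau$, which is a sum of squares and whose Hessian is nowhere the zero matrix, such that G2 in the standard basis has the following properties for all $\delta_0,\ldots,\delta_m$ and $\gamma_0$.

1) For $x_0$ in a non-empty {\bf open} set, $\{x_k\}$ is bounded, $f(x_k)\rightarrow0$, and the set of cluster points of $\{x_k\}$ is $\omega(v)\times\{0\}$ for some $v\in U$.

2) Assume that $|\delta_j|\neq\kappa$ for all $j$, as is the case for randomly chosen $\delta_j$'s. Then for {\bf every} $v\in U$ there is $x_0$ for which $\{x_k\}$ is bounded, $f(x_k)\rightarrow 0$, and the set of cluster points is $\omega(v)\times\{0\}$.
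\end{theorem}

Take $V(u_1,u_2)=(-u_2,u_1)$ and let $U$ be an annulus. We obtain a system of polynomial equations in $9$ variables for which G2, from an open set of initial points, travels forever along a circle of solutions. Linear fields with rationally independent frequencies give tori of any dimension. The Lorenz attractor has a dense forward trajectory \cite{tucker}, so it is the cluster set of a run in $12$ variables. In particular, the smallness of $\tau$ in the result on polynomial systems \cite[Theorem 1.4]{truongG} cannot be dropped, even for G2.

Non-convergence of descent methods is well known for smooth cost functions which are not analytic \cite{absil,bolte,besancon}. Dai \cite{dai} found a polynomial on which BFGS approaches a cycle of non-critical points. Closer to our construction, gradient trajectories can oscillate on the way to their limit if the metric is singular \cite{grandjean} or only H\"older continuous \cite[Section 9]{nonosc}. In Theorem \ref{Theorem1} the metric cannot be chosen freely, since it has to come from the Hessian of $f$ itself. The idea of placing arbitrary dynamics on the ratios of positive variables is inspired by Smale's work on competing species \cite{smale}.

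Our second result shows that one random rotation of the basis removes this behaviour. It uses the following notion.

{\bf Definition (Indeterminacy set of the Hessian).} We let $\Ind(f)$ be the complement of the set of points $x$ near which one can write $\nabla^2f=\varphi M$, with $\varphi$ an analytic function and $M$ an analytic matrix function such that $M(x)\neq0$.

Taking $\varphi=1$, we see that {\bf all} second derivatives of $f$ vanish on $\Ind(f)$. A point where the Hessian has rank $1$, however degenerate otherwise, is not in $\Ind(f)$. Moreover, $\Ind(f)$ has codimension at least $2$. Indeed, the ring of analytic germs is factorial, so locally we can take for $\varphi$ the greatest common divisor of the entries of $\nabla^2f$. The entries of $M$ are then coprime, and their common zero set has codimension at least $2$.

\begin{theorem}\label{Theorem2}
Let $f:\R^m\rightarrow\R$ be real analytic. There is a set of orthonormal bases, of full Haar measure and depending only on $f$, for which the following holds. Let $\{x_k\}$ be constructed by G2 in such a basis, with arbitrary $\tau>0$, $\delta_0,\ldots,\delta_m$, $\gamma_0$ and $x_0$.

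1) If $\{x_k\}$ has a cluster point $x^*\notin\Ind(f)$, then $\nabla f(x^*)=0$ and the {\bf whole sequence} converges to $x^*$. Moreover, $\|x_k-x^*\|=O(k^{-\theta})$ for some $\theta>0$.

2) Assume that $\Ind(f)$ contains at most countably many critical points. (This holds if $\nabla^2f$ is nowhere the zero matrix, and always holds if $m=2$.) Then either $\|x_k\|\rightarrow\infty$, or $\{x_k\}$ converges to a critical point.

3) (Capture) Let $x^*\notin\Ind(f)$ be a local minimum, possibly degenerate and non-isolated, and let $W$ be a neighbourhood of $x^*$. If $x_0$ is close enough to $x^*$, then $\{x_k\}$ stays in $W$ and converges to a local minimum.
\end{theorem}

It is suggested in \cite[Section 3]{truongG} that drawing a new random basis at each step should keep the denominators comparable. The mechanism here is different, since the basis is drawn once and the denominators need not be comparable. The usual \L ojasiewicz argument controls only the coordinates whose basis vectors stay away from the kernel of the Hessian. For almost every basis, we show that on a critical level these coordinates determine the remaining ones up to finitely many possibilities. An induction on the number of uncontrolled coordinates then bounds the diameter of the tail of the sequence, without bounding its length. We do not know whether the condition $x^*\notin\Ind(f)$ can be removed when $m\geq3$.

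For systems of equations, we obtain a statement with no restriction on $\tau$, on the degrees, or on the dimension of the solution set.

\begin{theorem}\label{Theorem3}
Let $P_1,\ldots,P_r$ be polynomials in real or complex variables, with Jacobian matrix $JP$, and view $f=|P_1|^2+\ldots+|P_r|^2$ as a function on $\R^m$. For almost every orthonormal basis of $\R^m$, all sequences $\{x_k\}$ constructed by G2 satisfy the following.

1) If one cluster point is a solution of $P_1=\ldots=P_r=0$ at which $JP$ is not the zero matrix, then $\{x_k\}$ converges to this solution.

2) If the variables are complex and $JP$ is the zero matrix at only finitely many points, then either $\|x_k\|\rightarrow\infty$, or $\{x_k\}$ converges to a critical point of $f$.
\end{theorem}

By Theorem \ref{Theorem1}, ``almost every'' cannot be replaced by ``every'' in Theorem \ref{Theorem2} or in part 1 of Theorem \ref{Theorem3}.

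The three theorems are proved in Section \ref{Section2}. Section \ref{Section3} comments on the assumptions and on implementation.

\section{Proofs of main results}\label{Section2}

The letters $c,C$ denote positive constants which may change from line to line, and $X\asymp Y$ means $cY\leq X\leq CY$.

\begin{proof}[Proof of Theorem \ref{Theorem1}]
We use variables $y$ which decrease to $0$ while their ratios follow $V$, and variables $\xi$ which track these ratios. Each $y_j$ shares two basis vectors with an auxiliary variable $\eta_j$. The curvature in $\eta_j$ then sets the speed of $y_j$.

{\bf Step 1: The polynomial.} The algorithm commutes with translations. Hence we may assume that the forward trajectories from $U$ stay in a compact set $K\subset(0,\infty)^n$. Let $\phi_t$ be the flow of a smooth compactly supported vector field which equals $V$ near $K$, and let $\Lambda$ be a Lipschitz constant of that field. For $u\in\R^n$ and $1\leq i\leq n$, define polynomials
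$$\Pi=u_1\cdots u_n,\qquad W_i=V_i\,\Pi/u_i,\qquad p_0=1+\sum_{l=1}^nW_l^2,\qquad p_i=p_0-W_i.$$
Since $p_i=\frac34+(W_i-\frac12)^2+\sum_{l\neq i}W_l^2$, each of $p_0,\ldots,p_n$ is a sum of squares with values at least $3/4$. Also,
\begin{equation}\label{ratio}
u_i(p_0-p_i)=\Pi V_i.
\end{equation}
Fix an even integer $\ell\geq\max\{2,\deg(p_0\cdots p_n)\}$. For $y=(y_0,\ldots,y_n)$ and $0\leq j\leq n$, put
$$S_j(y)=y_0^{\ell}\prod_{l\neq j}p_l(y_1/y_0,\ldots,y_n/y_0).$$
This is a homogeneous polynomial of degree $\ell$ and a sum of squares.

Let $c_0=\frac12\min_Kp_0/\Pi$, and fix an integer $Q\geq2$ with $c_0Q\geq2\Lambda+1$. Let $N$ be the least integer for which
$$a:=(2N-1)\tau\geq\ell+2Q+4\qquad\text{and}\qquad a\neq2N-2.$$
The second condition excludes at most one integer, so $N\leq C(V,U)/\tau$. Put
$$b=2N-2-\ell,\qquad h=a-\ell-2Q-3.$$
Then $h\geq1$. Since $a\leq2N-1$, we also have $b\geq2Q+3\geq7$.

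Denote the standard coordinates of $\R^{3n+3}$ by $(\xi,y^+,y^-,\zeta)\in\R^n\times\R^{n+1}\times\R^{n+1}\times\R$. Put $y=(y^++y^-)/\sqrt2$ and $\eta=(y^+-y^-)/\sqrt2$, so that $(\xi,y,\eta,\zeta)$ are also orthonormal coordinates. Define
$$f=\frac{\|y\|^{2N}}{2N}+\frac12\sum_{j=0}^nS_j(y)\eta_j^2+\frac12y_0^{2N+2Q-2}\sum_{i=1}^n(y_0\xi_i-y_i)^2+\frac12\zeta^2.$$
This is a sum of squares of degree $2N+2Q+2$, and $\partial_\zeta^2f=1$.

{\bf Step 2: One step of the algorithm.} Write $z=y_0$ and $u=(y_1,\ldots,y_n)/z$. Let $R$ be the set on which $u\in K$ and
\begin{equation}\label{region}
0<z<z_*,\qquad|\xi_i-u_i|<z^h,\qquad|\eta_j|<z^{b+Q+1},\qquad|\zeta|<z^{2N+Q-1}
\end{equation}
for all $i,j$. The number $z_*$ will be taken small. The constants below may depend on $f$, the $\delta_j$'s and $\gamma_0$, but not on $z_*$ or on the point of $R$.

On $R$ we have $y_j\asymp z$ and $S_j\asymp z^{\ell}$. Differentiating gives
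\begin{align*}
\partial_{y_j}f&=\|y\|^{2N-2}y_j(1+O(z^{2Q})),&\partial_{\eta_j}f&=S_j\eta_j=O(z^{2N+Q-1}),\\
\partial_{\xi_i}f&=z^{2N+2Q}(\xi_i-u_i),&\partial_\zeta f&=\zeta.
\end{align*}
In particular, $\|\nabla f\|^\tau\asymp z^a$. In the coordinates $(\xi,y,\eta,\zeta)$,
\begin{equation}\label{hessian}
\nabla^2f=\operatorname{diag}\Big(0,\ \nabla^2\frac{\|y\|^{2N}}{2N},\ \operatorname{diag}(S_0,\ldots,S_n),\ 1\Big)+O(z^{2N+Q-2}).
\end{equation}
The second block has eigenvalues $\asymp z^{2N-2}$. The estimate (\ref{hessian}) uses only that $y_j\asymp z$, $\xi=O(1)$ and $\eta=O(z^{b+Q+1})$.

Let $x\in R$, and let $A$ and $w$ be the matrix and the direction which the algorithm computes at $x$. The basis vectors belonging to $y_j^{\pm}$ are $e_j^{\pm}=(\partial_{y_j}\pm\partial_{\eta_j})/\sqrt2$. Whichever $\delta$ is selected,
$$d_j^{\pm}:=\|Ae_j^{\pm}\|=\frac{S_j}{\sqrt2}+O(z^{2N-2}+z^a)=\frac{S_j}{\sqrt2}(1+O(z^{Q+1})).$$
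The denominator belonging to $\zeta$ is $1+O(z^a)$. Those belonging to the $\xi_i$'s are $\asymp z^a$: the lower bound is the condition on $minsp(A)$, and the upper bound follows from (\ref{hessian}), because $2N+Q-2>a$. We have
$$w_{y_j}=\frac12\Big(\frac1{d_j^+}+\frac1{d_j^-}\Big)\partial_{y_j}f+\frac12\Big(\frac1{d_j^+}-\frac1{d_j^-}\Big)\partial_{\eta_j}f,$$
and the same formula holds with $y_j$ and $\eta_j$ interchanged. Therefore
\begin{equation}\label{direction}
\begin{aligned}
w_{y_j}&=\frac{\sqrt2\|y\|^{2N-2}y_j}{S_j}(1+O(z^Q))\asymp z^{b+1},\\
w_{\eta_j}&=\sqrt2\eta_j+O(z^{b+Q+2}),\qquad w_\zeta=(1+O(z))\zeta,\\
w_{\xi_i}&=\lambda_i(\xi_i-u_i),\quad\text{where }\lambda_i\asymp z^{2N+2Q-a}=z^{b-1-h}.
\end{aligned}
\end{equation}
Note that $\lambda_i=O(z)$. Also $\|w\|=O(z^{b-1})$, so $\widehat w=w$.

The number $\langle\nabla f,w\rangle$ is a sum of non-negative terms, and the term of $e_0^+$ is $\asymp z^{4N-2-\ell}=z^{2N+b}$. The estimate (\ref{hessian}) is valid on the segment from $x$ to $x-\gamma_0w$. Hence the second order remainder in Taylor's formula is
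$$O(z^{2N-2}\|w\|^2+z^\ell\|w_\eta\|^2+w_\zeta^2)=O(z^{2N+b+1}).$$
So Armijo's condition holds for $\gamma_0$, and the next iterate is $x'=x-\gamma_0w$.

Put $\sigma=\sqrt2\gamma_0\|y\|^{2N-2}/(z^{\ell}p_0(u)\cdots p_n(u))$ and $s=\sigma\Pi(u)$. Both are $\asymp z^b$. By (\ref{direction}),
$$y_j'=y_j\big(1-\sigma p_j(u)+O(\sigma z^Q)\big).$$
Taking ratios, and using (\ref{ratio}) and $s=O(z^Q)$, we get $u'=u+sV(u)+O(sz^Q)$. Thus
\begin{equation}\label{euler}
u'=\phi_s(u)+O(sz^Q),\qquad ze^{-Cs}\leq z'\leq ze^{-c_0s}.
\end{equation}
Since $z'=z(1+O(z^b))$, we also obtain, for $z_*$ small,
\begin{align*}
|\xi_i'-u_i'|&\leq(1-\gamma_0\lambda_i)z^h+O(z^b)\leq z^h-cz^{b-1}<(z')^h,\\
|\eta_j'|&\leq(|1-\sqrt2\gamma_0|+O(z))z^{b+Q+1}<(z')^{b+Q+1},\\
|\zeta'|&\leq(1-\gamma_0+O(z))z^{2N+Q-1}<(z')^{2N+Q-1}.
\end{align*}
So $x'$ satisfies (\ref{region}), and $x'\in R$ provided that $u'\in K$.

{\bf Step 3: Proof of part 1.} Fix $v\in U$ and $\rho>0$ with $\overline B(v,2\rho)\subset U$. Let $z_k,s_k,u^{(k)},\xi^{(k)}$ be the values of $z,s,u,\xi$ at $x_k$. Put $t_k=s_0+\ldots+s_{k-1}$ and $v^{(k)}=\phi_{-t_k}(u^{(k)})$. Consider $x_0\in R$ with $\|u^{(0)}-v\|\leq\rho$.

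Assume that $x_0,\ldots,x_k\in R$. By (\ref{euler}), $z_k\leq z_0e^{-c_0t_k}$. The map $\phi_{-t}$ has Lipschitz constant $e^{\Lambda t}$, and we have $s_k\leq1$ and $c_0Q\geq2\Lambda+1$. Hence
\begin{equation}\label{cauchy}
\|v^{(k+1)}-v^{(k)}\|\leq Ce^{\Lambda t_{k+1}}s_kz_k^Q\leq Cz_0^Q\int_{t_k}^{t_{k+1}}e^{-(\Lambda+1)t}\,dt.
\end{equation}
Summing gives $\|v^{(k+1)}-u^{(0)}\|\leq Cz_0^Q$. We require $z_0$ to be so small that $Cz_0^Q\leq\rho$. The initial points allowed still contain a non-empty open set. Now $v^{(k+1)}\in\overline B(v,2\rho)\subset U$, so $u^{(k+1)}=\phi_{t_{k+1}}(v^{(k+1)})\in K$. By induction, $x_k\in R$ for all $k$.

By (\ref{euler}), $t_{k+1}-t_k=s_k\geq cz_0^be^{-Ct_k}$. Hence $t_k\rightarrow\infty$, uniformly over the initial points with a given $z_0$. It follows that $z_k\rightarrow0$ and $s_k\rightarrow0$. By (\ref{cauchy}), $v^{(k)}$ converges to some $v^{\infty}\in U$, and
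\begin{equation}\label{phase}
\|v^{\infty}-u^{(0)}\|\leq\rho,\qquad\|v^{(k)}-v^{\infty}\|\leq Ce^{-(\Lambda+1)t_k}.
\end{equation}
Thus $\|u^{(k)}-\phi_{t_k}(v^{\infty})\|\leq Ce^{-t_k}$. By (\ref{region}), $\xi^{(k)}-\phi_{t_k}(v^{\infty})\rightarrow0$, and all other coordinates of $x_k$ tend to $0$. Since $t_k\rightarrow\infty$ and $t_{k+1}-t_k\rightarrow0$, the cluster set of $\{x_k\}$ is $\omega(v^{\infty})\times\{0\}$. The sequence is bounded and $f$ vanishes on this set, so $f(x_k)\rightarrow0$.

{\bf Step 4: Proof of part 2.} Recall that $\ell<a<2N+Q-2$ and $a\neq2N-2$. By (\ref{hessian}), as $z\rightarrow0$ in $R$, each eigenvalue of $\nabla^2f/\|\nabla f\|^{\tau}$ tends uniformly either to $0$ or to $+\infty$, and at least one tends to $0$. Hence
$$minsp(\nabla^2f+\delta_j\|\nabla f\|^{\tau}Id)/\|\nabla f\|^{\tau}\rightarrow|\delta_j|.$$
Since $|\delta_j|\neq\kappa$ for all $j$, the algorithm selects the same $j$ on all of $R$ when $z_*$ is small. So $x\mapsto x'$ is continuous on $R$.

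Fix a small $z_0$. For $u\in\overline B(v,\rho)$, start from $\xi=u$, $y=z_0(1,u)$, $\eta=0$, $\zeta=0$. Each $v^{(k)}$ is continuous in $u$, and the convergence in (\ref{phase}) is uniform. Thus $u\mapsto v+u-v^{\infty}(u)$ is a continuous map of $\overline B(v,\rho)$ into itself. By Brouwer's theorem it has a fixed point, and at this point $v^{\infty}(u)=v$.
\end{proof}

For Theorem \ref{Theorem2} we need some facts from real analytic geometry. ``Definable'' will mean definable in the o-minimal structure $\R_{an}$, see \cite{dries-miller}. Definable sets are closed under products, Boolean operations and projections. They include the semialgebraic sets, and the graph over a closed ball of any function analytic near that ball. For (F1) and (F2) see \cite[Section 6]{bierstone}, and for (F3)--(F5) see \cite[Chapters 3, 4 and 7]{dries}.

\begin{itemize}
\item[(F1)] (Gradient inequality) If $g$ is analytic near $x^*$, there are $C>0$ and $0<\mu<1$ with $|g-g(x^*)|^{\mu}\leq C\|\nabla g\|$ near $x^*$.
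\item[(F2)] If $G_1,G_2$ are continuous definable functions on a compact set, and $G_2$ vanishes wherever $G_1$ does, then $|G_2|\leq C|G_1|^{\theta}$ for some $C,\theta>0$.
\item[(F3)] In a definable family of sets, the finite members have bounded cardinality.
\item[(F4)] Definable maps do not increase dimension. The set $T_d$ of points over which the fibre of a definable map has dimension $d$ is definable, and its preimage has dimension $\dim T_d+d$. A definable subset of $\R^m$ has measure $0$ if and only if its dimension is less than $m$.
\item[(F5)] (Good directions lemma) If $Y\subset\R^m$ is definable and $\dim Y<m$, then for almost every $v\in\R^m$, every line parallel to $v$ meets $Y$ in a finite set.
\end{itemize}

For $I\subset\{1,\ldots,m\}$, let $E_I$ be the span of $\{e_i:i\in I\}$. The first lemma is the only place where the basis needs to be generic.

\begin{lemma}\label{Lemma1}
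Let $X\subset\R^m$ be definable with $\dim X<m$, and let $M$ be a definable map from $X$ to the non-zero $m\times m$ matrices. For almost every orthonormal basis, the set
$$\{x\in X\cap(y+E_I):\ M(x)e_i=0\text{ for all }i\in I\}$$
is finite for all $I$ and all $y\in\R^m$.
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_m$ be independent standard Gaussian vectors. For $0\leq j\leq m$, let $L_j$ be the span of $v_1,\ldots,v_j$, and put $X_j=\{x\in X:L_j\subset\ker M(x)\}$.

Since $\dim\ker M(x)\leq m-1$, the set of all $(x,v_1,\ldots,v_j)$ with $x\in X_j$ has dimension at most
$$(m-1)+j(m-1)=jm+(m-1-j).$$
Let $j<m$. By (F4), almost surely $\dim X_j\leq m-1-j$, and hence $Y_j=X_j+L_j$ has dimension less than $m$. The set $Y_j$ depends only on $v_1,\ldots,v_j$. By (F5) and Fubini's theorem, almost surely every line parallel to $v_{j+1}$ meets $Y_j$ in a finite set.

We deduce by induction on $j$ that $X_j$ meets every translate of $L_j$ in a finite set. This is clear for $j=0$. Let $x\in X_{j+1}\cap(y+L_{j+1})$. Then $x\in X_j\cap(y+tv_{j+1}+L_j)$ for some $t\in\R$, and so $y+tv_{j+1}\in Y_j$. This leaves finitely many values of $t$. By induction, each of them leaves finitely many $x$.

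The property just proved depends only on the subspace $L_j$, which is uniformly distributed on the Grassmannian. For a Haar random basis and $|I|=j$, the subspace $E_I$ has the same distribution.
\end{proof}

The second lemma turns this finiteness into a bound on diameters.

\begin{lemma}\label{Lemma2}
Let $B$ be a closed ball, and let $a_0,a_1,\ldots,a_m:B\rightarrow[0,\infty)$ be definable Lipschitz functions. Assume that for every $I$ the set
$$Z_I=\{x\in B:\ a_0(x)=0\text{ and }a_i(x)=0\text{ for all }i\in I\}$$
meets every translate of $E_I$ in a finite set. Then there are $C,\theta>0$ such that, for all $\varepsilon>0$, every finite sequence $q_0,\ldots,q_l$ in $B$ satisfying
\begin{equation}\label{chain}
\begin{gathered}
a_0(q_j)\leq\varepsilon\quad(j\leq l),\qquad\|q_{j+1}-q_j\|\leq\varepsilon\quad(j<l),\\
\sum_{j<l}\sum_{i=1}^ma_i(q_j)|\langle q_{j+1}-q_j,e_i\rangle|\leq\varepsilon
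\end{gathered}
\end{equation}
has diameter at most $C\varepsilon^{\theta}$.
\end{lemma}

\begin{proof}
Call the sequence an $(I,\varepsilon)$-chain if it satisfies (\ref{chain}) and also $|\langle q_j-q_{j'},e_i\rangle|\leq\varepsilon$ for all $j,j'$ and all $i\notin I$. We prove the bound for $(I,\varepsilon)$-chains by induction on $|I|$. The lemma is the case $I=\{1,\ldots,m\}$. Since $B$ is bounded, only small $\varepsilon$ need to be considered.

For $I=\emptyset$ the diameter is at most $\sqrt m\,\varepsilon$. Let $I\neq\emptyset$, and assume that the bound holds for all $I\setminus\{i\}$, $i\in I$, with constants $C$ and $\theta\leq1$. Put $\lambda=\varepsilon^{\theta/3}$, and let $L\geq1$ be a Lipschitz constant for all the $a_i$'s. For an $(I,\varepsilon)$-chain there are two cases.

{\bf Case 1:} $a_i(q_j)\geq2L\lambda$ for some $i\in I$ and some $j$. Let $J$ be the largest interval of indices which contains $j$ and on which $\|q_{j'}-q_j\|\leq\lambda$. On $J$ we have $a_i(q_{j'})\geq\lambda$. By (\ref{chain}), the $i$-th coordinate varies on $J$ by at most $\varepsilon/\lambda\leq\varepsilon^{2/3}$. So the points indexed by $J$ form an $(I\setminus\{i\},\varepsilon^{2/3})$-chain, and their diameter is at most $C\varepsilon^{2\theta/3}=C\lambda^2$.

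For small $\varepsilon$ we have $C\lambda^2+\varepsilon\leq\lambda$, so an index adjacent to $J$ would also belong to $J$. Hence $J$ contains all indices, and the diameter is at most $C\lambda^2$.

{\bf Case 2:} $a_i(q_j)<2L\lambda$ for all $i\in I$ and all $j$. By (F3), there is $\nu\geq1$ such that every translate of $E_I$ contains at most $\nu$ points of $Z_I$. On $B^{\nu+1}$ consider
$$G(y_0,\ldots,y_\nu)=\sum_{s=0}^{\nu}\Big(a_0(y_s)+\sum_{i\in I}a_i(y_s)+\sum_{i\notin I}|\langle y_s-y_0,e_i\rangle|\Big).$$
Where $G$ vanishes, two of the $y_s$'s coincide. By (F2), $\min_{s\neq s'}\|y_s-y_{s'}\|\leq C'G^{\theta'}$ for some $C',\theta'>0$. On points of our chain, $G=O(\lambda)$. So among any $\nu+1$ points of the chain, two are within distance $r:=C''\lambda^{\theta'}$.

Suppose that some point of the chain has distance at least $\nu(r+2\varepsilon)$ from $q_0$. The steps have length at most $\varepsilon$. So for each $s=0,\ldots,\nu$, there is a point of the chain whose distance from $q_0$ lies in $[s(r+2\varepsilon),s(r+2\varepsilon)+\varepsilon]$. These $\nu+1$ points are pairwise more than $r$ apart, a contradiction. Hence the diameter is at most $2\nu(r+2\varepsilon)$, which completes the induction.
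\end{proof}

The third lemma collects what we need about the algorithm. It holds in every basis.

\begin{lemma}\label{Lemma3}
Let $f$ be real analytic, fix the basis and the parameters of G2, and let $K\subset\R^m$ be compact. There are $c,C,\beta>0$ such that whenever $x_k\in K$:

1) $\|x_{k+1}-x_k\|\leq C\|\nabla f(x_k)\|^{\beta}$.

2) $f(x_k)-f(x_{k+1})\geq c\|\nabla f(x_k)\|^4$.

3) If $\nabla^2f(x_k)$ is a scalar multiple of a matrix $M\neq0$, then for all $i$
$$\frac{\|Me_i\|}{\|M\|}\,|\langle x_{k+1}-x_k,e_i\rangle|\,\|\nabla f(x_k)\|\leq C(f(x_k)-f(x_{k+1})).$$
\end{lemma}

\begin{proof}
Write $g=\nabla f(x_k)$, $g_i=\langle g,e_i\rangle$, $H=\nabla^2f(x_k)$ and $d_i=\|A_ke_i\|$. We may assume that $g\neq0$. We have $d_i\geq\kappa\|g\|^{\tau}$ and $|d_i-\|He_i\||\leq\max_j|\delta_j|\,\|g\|^{\tau}$. Hence
\begin{equation}\label{weights}
d_i\asymp\|He_i\|+\|g\|^{\tau}.
\end{equation}

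1) Because $e_i$ is fixed, $\langle\nabla f,e_i\rangle$ is an analytic function, and its gradient is $\nabla^2f\,e_i$. We apply (F1) to it, in the spirit of \cite[proof of Theorem 1.3]{truongG}. By compactness, there are $\sigma>0$ and $0<\mu<1$ such that $|g_i|^{\mu}\leq C\|He_i\|$ whenever $x_k\in K$ and $|g_i|\leq\sigma$. If $|g_i|>\sigma$, then $d_i\geq c\sigma^{\tau}$. In both cases $|g_i|^{\mu}\leq Cd_i$. Therefore
$$\|x_{k+1}-x_k\|\leq\|w_k\|\leq C\|g\|^{1-\mu}.$$

2) The numbers $\|w_k\|$ and $d_i$ are bounded above, so $q:=\langle g,\widehat{w_k}\rangle\geq c\|g\|^2$. Let $L>0$ bound the Hessian on the $1$-neighbourhood of $K$. For $0<\gamma\leq1$,
$$f(x_k-\gamma\widehat{w_k})-f(x_k)\leq-\gamma q+L\gamma^2/2.$$
So Armijo's condition holds once $\gamma\leq4q/(3L)$, and the accepted $\gamma$ is at least $\min\{\gamma_0,4q/(9L)\}\geq c\|g\|^2$. The decrease of $f$ is at least $\gamma q/3\geq c\|g\|^4$.

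3) Write $x_{k+1}-x_k=-\alpha w_k$ and $d=\max_id_i$. Armijo's condition gives
$$f(x_k)-f(x_{k+1})\geq\frac{\alpha}{3}\sum_l\frac{g_l^2}{d_l}\geq\frac{\alpha|g_i|\,\|g\|}{3d}=\frac{d_i}{3d}\,|\langle x_{k+1}-x_k,e_i\rangle|\,\|g\|.$$
If $H=tM$, then by (\ref{weights})
$$\frac{d_i}{d}\geq c\,\frac{|t|\,\|Me_i\|+\|g\|^{\tau}}{|t|\,\|M\|+\|g\|^{\tau}}\geq c\,\frac{\|Me_i\|}{\|M\|}.$$
Combining these two inequalities proves 3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
We may assume that $f$ is not constant. Cover the open set $\R^m\setminus\Ind(f)$ by the interiors of countably many closed balls $B$, near each of which $\nabla^2f=\varphi M$ with $M$ analytic and nowhere zero. By (F1) and compactness, $f$ takes finitely many values $t$ at the critical points in $B$. Each set $X=B\cap f^{-1}(t)$ is definable, of dimension less than $m$.

We take the bases for which the conclusion of Lemma \ref{Lemma1} holds for all of these countably many pairs $(X,M)$. They form a set of full measure which does not depend on the parameters of the algorithm. Fix such a basis, and fix the parameters.

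{\bf Claim.} Let $x^*\notin\Ind(f)$ be a critical point, and write $F_k=f(x_k)-f(x^*)$. There are a closed ball $B^*$ centred at $x^*$ and constants $C,\theta>0$, independent of $x_0$, such that
\begin{equation}\label{diameter}
x_k,\ldots,x_l\in B^*\ \text{ and }\ F_{l+1}\geq0\quad\Longrightarrow\quad\|x_{l+1}-x_k\|\leq CF_k^{\theta}.
\end{equation}

To see this, choose $B^*$ inside one of the balls $B$, so small that on $B^*$ we have $|f-f(x^*)|\leq1$ and (F1) holds for $f$, with exponent $\mu$. By the choice of the basis, Lemma \ref{Lemma2} applies on $B^*$ to $a_0=|f-f(x^*)|$ and $a_i=\|Me_i\|$.

Let $k\leq j\leq l$, so that $0\leq F_{j+1}\leq F_j\leq F_k$. Parts 1 and 2 of Lemma \ref{Lemma3} give
\begin{equation}\label{steps}
\|x_{j+1}-x_j\|\leq CF_k^{\beta/4}.
\end{equation}
If $x_{j+1}\neq x_j$, then $F_j>0$. Part 3 of Lemma \ref{Lemma3}, (F1) and the concavity of $t\mapsto t^{1-\mu}$ give
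$$a_i(x_j)|\langle x_{j+1}-x_j,e_i\rangle|\leq C\,\frac{F_j-F_{j+1}}{F_j^{\mu}}\leq C(F_j^{1-\mu}-F_{j+1}^{1-\mu}).$$
The right hand side telescopes. Hence $x_k,\ldots,x_l$ satisfy (\ref{chain}) with $\varepsilon=CF_k^{\min\{\beta/4,1-\mu\}}$. (If $F_k=0$, the sequence is constant from $x_k$ on.) Lemma \ref{Lemma2}, together with (\ref{steps}) for $j=l$, proves the Claim.

1) Let $x^*$ be any cluster point. Since $f(x_k)$ is non-increasing, it converges to $f(x^*)$. By part 2 of Lemma \ref{Lemma3}, $\nabla f(x^*)=0$.

Now assume that $x^*\notin\Ind(f)$. Choose $k_0$ such that $\|x_{k_0}-x^*\|+CF_{k_0}^{\theta}$ is less than the radius of $B^*$. By (\ref{diameter}) and induction, $x_l\in B^*$ for all $l\geq k_0$. Let $k\geq k_0$, and apply (\ref{diameter}) with $x_{l+1}$ running through a subsequence converging to $x^*$. We obtain
$$\|x_k-x^*\|\leq CF_k^{\theta}\rightarrow0.$$
Part 2 of Lemma \ref{Lemma3} and (F1) give $F_k-F_{k+1}\geq cF_k^{4\mu}\geq cF_k^4$ for $k\geq k_0$. Unless the sequence is eventually constant, this implies $F_{k+1}^{-3}-F_k^{-3}\geq3c$. So $F_k=O(k^{-1/3})$ and $\|x_k-x^*\|=O(k^{-\theta/3})$.

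2) If $\|x_k\|$ does not tend to $\infty$, there is a cluster point $x^*$. Suppose that $\{x_k\}$ does not converge to $x^*$. Then it leaves some ball $\overline B(x^*,r_0)$ infinitely often. By parts 1 and 2 of Lemma \ref{Lemma3}, the lengths of the steps starting in this ball tend to $0$. Hence for each $0<r<r_0$ there is a cluster point at distance exactly $r$ from $x^*$. These are uncountably many critical points, so one of them lies outside $\Ind(f)$. By part 1, the sequence converges to that point, a contradiction.

3) Let $B'\subset W$ be an open ball centred at $x^*$ on which $f\geq f(x^*)$. By part 1 of Lemma \ref{Lemma3}, we can shrink $B^*$ so that $B^*\subset B'$ and every step starting in $B^*$ ends in $B'$. Then $x_l\in B^*$ implies $F_{l+1}\geq0$.

If $\|x_0-x^*\|+CF_0^{\theta}$ is less than the radius of $B^*$, then (\ref{diameter}) keeps the whole sequence in $B^*$. Since $B^*\cap\Ind(f)=\emptyset$, the sequence converges to a critical point in $B^*$ by part 1. By (F1), the value of $f$ there is $f(x^*)$. So the limit is a local minimum.
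\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
1) At a solution we have $\nabla^2f=2J^TJ$, where $J$ is the Jacobian of $(P_1,\ldots,P_r)$ viewed as a real map. If $J\neq0$, the solution is not in $\Ind(f)$, and part 1 of Theorem \ref{Theorem2} applies.

2) In complex variables $z_j$, the trace of $\nabla^2f$ is $4\sum_{i,j}|\partial P_i/\partial z_j|^2$. Hence $\Ind(f)\subset\{JP=0\}$, and part 2 of Theorem \ref{Theorem2} applies.
\end{proof}

\section{Feasibility}\label{Section3}

{\bf The assumptions:}

The set $\Ind(f)$ is often empty for a simple reason. Consider the mean squared error of a neural network with analytic activation functions and an affine output layer. Its second derivative with respect to an output bias is a positive constant. So for almost every basis, every bounded run of G2 converges, whatever the depth, the data and the structure of the set of minima. A single basis also serves any countable family of cost functions, for example all polynomials in $m$ variables with rational coefficients.

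For a generic basis, the only situation not decided by Theorem \ref{Theorem2} is that of a sequence with uncountably many cluster points, all lying in $\Ind(f)$. Near such points the normalised Hessian $\nabla^2f/\|\nabla^2f\|$ can vary at arbitrarily small scales, and Case 1 in the proof of Lemma \ref{Lemma2} no longer works. We leave this situation open. We also make no claim that the rate in Theorem \ref{Theorem2} is optimal, or that $9$ is the least dimension in which G2 can fail to converge.

{\bf Implementation:}

A Haar random basis is obtained by applying the Gram--Schmidt process to a Gaussian matrix. This is done once, before the first iteration.

The proof of Theorem \ref{Theorem2} uses the denominators only through (\ref{weights}). The theorem therefore remains true if $\|A_ke_i\|$ is replaced by
$$\|\nabla^2f(x_k)e_i\|+\|\nabla f(x_k)\|^{\tau},$$
or by any estimate of this number which is correct up to a fixed factor. In this form the algorithm needs neither the $\delta_j$'s nor the computation of $minsp$. It is then a deterministic version of the equilibrated gradient method of \cite{dauphin}, with vanishing damping and Armijo's line search.

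\end{document}
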